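# Difference Map for Coded-Aperture Phasing: A Short Proof of the Corrected Fixed-Point Theorem

Claude

*Autonomous unpublished manuscript*

Fannjiang's fixed-point theorem for the Difference Map (DM) with one random mask is re-examined. The theorem is false as printed, and a corrected form is given a short, self-contained proof. For a rank-2 object with values in a convex sector, and a mask with independent pixels and uniform phases, every fixed point projects to the object, up to a global phase, except with a probability that decays exponentially in the number of nonzero pixels. On the same event, if the object's support touches both coordinate axes, the object is the only zero-padded fixed point up to that phase. Each correction is justified by a counterexample.

OCIS codes: (100.5070) Phase retrieval; (170.1630) Coded aperture imaging.

## 1. Introduction

A diffraction pattern records the modulus of an object's Fourier transform, and phase retrieval asks for the object. The data cannot tell the object from its shifts or its twin, and further solutions may appear when its \(z\)-transform factors [1]. Each false solution that meets the constraints is a false fixed point for the usual iterative algorithms.

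A random mask, together with a sector constraint, removes these solutions with high probability [2]. On this basis Fannjiang [3, Theorem 1] asserted that Elser's Difference Map [4] then has only one fixed point, up to a global phase. The argument in [3] is brief because it imports two uniqueness theorems. The first, for phase retrieval, rests on an irreducibility theorem proved by projective algebraic geometry [2, Appendix]. The second, for magnitude retrieval, rests on a study of conjugate symmetric factors [1, 5]. Later fixed-point theorems [6, 7] also import their uniqueness statement from [2].

The present proof imports neither theorem. Its main simplification is to get irreducibility from a single zero of the \(z\)-transform, which replaces the homogenization, the closed-image theorem and the measure theory on varieties in [2]. Phase and magnitude retrieval then take one divisibility argument each. Conjugate symmetry needs no separate analysis, because it is excluded along with the twin.

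**We do not prove the statement of [3] verbatim, because it is false.** It needs three corrections.

1. On the padded grid, DM almost surely has a continuum of other fixed points. What is unique is their projection. A fixed point itself equals the object exactly when it meets a support condition.
2. The probability bound must allow the global phase of a false solution to depend on the mask. This changes the prefactor but not the exponential rate.
3. A tight half-plane constraint may leave a sign undetermined.

The distinction between a fixed point and its projection is due to Elser [4]. It is observed in [6, 7], and large fixed-point sets of related maps are described in [8, 9]. Theorem 1 below covers all objects, sectors and parameters admitted in [3].

## 2. Mask-aided phase retrieval

Arrays are defined on \(\tilde{\mathcal N}=\{n\in\mathbb Z^2:|n_j|\le N_j\}\), and the object occupies \(\mathcal N=\{n:0\le n_j\le N_j\}\). Fix \(a,b\) with \(0\le a+b\le1\). Let \(\mathcal X\) be the closed convex cone of arrays that vanish outside \(\mathcal N\) and whose nonzero values have phases in \([-a\pi,b\pi]\).

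Throughout, the object \(f\in\mathcal X\) is *rank-2*: its support \(\Sigma\) lies in no line. Put
\[
S=|\Sigma|\ge3,\qquad k=\lceil S/2\rceil,\qquad p=(a+b)/2 .
\]
Let \(J\) be the number of translates of \(\Sigma\) contained in \(\mathcal N\). Since \(\Sigma\) meets at least two rows and two columns, \(J\le N_1N_2\).

The mask values \(\mu(n)\) are nonzero and independent, and their phases \(\phi(n)\) are uniform. (Independence of the values is the hypothesis of [2, Theorem 4(i)], which [3] quotes.) The data are \(|\Phi\mathcal Mf|\), where \(\mathcal M=\operatorname{diag}(\mu)\) and \(\Phi\) is the discrete Fourier transform from \(\tilde{\mathcal N}\) to
\[
\mathcal L=\Big\{\Big(\frac{n_1}{2N_1+1},\frac{n_2}{2N_2+1}\Big):n\in\tilde{\mathcal N}\Big\}.
\]

We work with Laurent polynomials in \(z=(z_1,z_2)\). Over any field they form a unique factorization domain whose units are the nonzero monomials. A capital letter denotes the masked \(z\)-transform of an array, and \(\sharp\) denotes conjugate inversion:
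\[
F(z)=\sum_n\mu(n)f(n)z^n,\qquad F^\sharp(z)=\sum_n\overline{\mu(n)f(n)}\,z^{-n}.
\]
At the sample points \(z_j=e^{-2\pi i\omega_j}\), \(\omega\in\mathcal L\), we have \(F=\Phi\mathcal Mf\) and \(F^\sharp=\overline F\). If \(g,u\) vanish outside \(\mathcal N\), then \(GU^\sharp\) has its exponents in \(\tilde{\mathcal N}\). Since \(\Phi\) is invertible, *such a product is determined by its samples*.

We use one textbook fact about fields [10, Ch. 9]: if \(K\) is a subfield of \(\mathbb C\), a number fixed by all automorphisms of \(\mathbb C\) over \(K\) lies in \(K\).

**Lemma 1.** *Almost surely \(F\) is prime in \(\mathbb C[z^{\pm1}]\).*

**Proof.** The coefficients \(c_n=\mu(n)f(n)\), \(n\in\Sigma\), are independent and have no atoms. By Fubini's theorem, each of the countably many nonzero rational polynomials almost surely does not vanish at them. So we may assume that they are algebraically independent over \(\mathbb Q\). After multiplying \(F\) by a monomial, we may also assume \(0\in\Sigma\).

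Since \(\Sigma\) is not in a line, \(F(z_1,1)\) has at least two terms, and hence a root \(t\ne0\). With \(w=(t,1)\),
\[
F(z)=\sum_{n\in\Sigma\setminus\{0\}}c_n\,(z^n-w^n).\tag{1}
\]
Let \(K\) be the field generated by the \(S\) numbers \(t\) and \(c_n\), \(n\neq0\). It contains \(c_0\), so its transcendence degree is \(S\). Its \(S\) generators are therefore algebraically independent, and (1) is a *linear form in indeterminates \(c_n\)* over the ring \(\mathbb Q(t)[z^{\pm1}]\).

In any factorization of a linear form, one factor divides all the coefficients, here the \(z^n-w^n\). Modulo that factor, \(z^n\equiv w^n\) for all \(n\) in the group generated by \(\Sigma\). This group has rank two, so it contains \((d,0)\) and \((0,d)\) for some \(d\ge1\). The factor thus divides both \(z_1^d-t^d\) and \(z_2^d-1\), and is a unit. By Gauss's lemma, \(F\) is irreducible in \(K[z^{\pm1}]\).

Algebraic independence also gives \(\partial_1F(w)=\sum n_1c_nt^{n_1-1}\ne0\). So, up to units, exactly one prime factor \(A\) of \(F\) over \(\mathbb C\) vanishes at \(w\). Scale \(A\) to have a coefficient equal to 1. An automorphism of \(\mathbb C\) over \(K\), acting on coefficients, fixes \(F\) and \(w\), so it multiplies \(A\) by a unit. It preserves the exponents of \(A\) and the coefficient 1, so that unit is 1. Hence \(A\) and \(F/A\) have coefficients in \(K\), and \(F/A\) is a unit. \(\square\)

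**Proposition 1.** *With probability at least*
\[
1-(2J-1)\,k\,p^{k-1},\tag{2}
\]
*\(F\) is prime, \(F\) does not divide \(F^\sharp\), and every \(u\in\mathcal X\) with \(|\Phi\mathcal Mu|=|\Phi\mathcal Mf|\) equals \(e^{i\theta}f\) for some real \(\theta\).*

**Proof.** The data give \(UU^\sharp=FF^\sharp\). By Lemma 1, \(F\) divides \(U\) or \(U^\sharp\). The quotient \(R\) satisfies \(RR^\sharp=1\), so it is a monomial with a coefficient of modulus one. Thus
\[
U=e^{i\theta}z^mF\qquad\text{or}\qquad U=e^{i\theta}z^mF^\sharp.\tag{3}
\]
Write \(\sigma(n)=m\pm n\), with the upper sign in the first case. Then \(\sigma(\Sigma)\subset\mathcal N\), which leaves \(2J-1\) maps \(\sigma\) other than the identity. For \(n\in\Sigma\), the phase of \(u(\sigma(n))\) is \(\theta+\psi_n\), where
\[
\psi_n=\pm\big(\angle f(n)+\phi(n)\big)-\phi(\sigma(n))\pmod{2\pi}.
\]
Whatever \(\theta\) is, the sector condition puts all the \(\psi_n\) in one arc of length \(2\pi p\).

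Fix \(\sigma\ne\mathrm{id}\), and choose \(k\) points \(n\in\Sigma\) whose sets \(\{n,\sigma(n)\}\) are disjoint. For a reflection, one point from each orbit meeting \(\Sigma\) provides enough. For a shift, use the first, third, fifth, … points of each maximal run \(n,n+m,n+2m,\dots\) in \(\Sigma\). The chosen \(\psi_n\) are independent and uniform. If they fit in an arc of length \(2\pi p\), they fit in such an arc starting at one of them, which has probability at most \(kp^{k-1}\).

Summing over \(\sigma\), with probability at least (2) only the first case of (3), with \(m=0\), can occur. This also excludes \(F\mid F^\sharp\), which would put \(u=f\) in the second case. \(\square\)

**Remark 1.** Lemma 1 is the part of [2, Theorem 2] needed here, and is a case of Bertini's irreducibility theorem [11]. Its two devices are classical: linearity in the generic coefficients, and the criterion that an irreducible polynomial with a simple rational zero is absolutely irreducible (see, e.g., [12]). The reduction to (3) goes back to [1], the disjoint pairs come from [2], and the arc estimate is classical [13].

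**Remark 2.** The bound claimed in [3, 5] is
\[
1-N_1N_2\,p^{\lfloor S/2\rfloor}.\tag{4}
\]
Both (2) and (4) equal 1 for nonnegative objects. Example 3 below attains (2) and violates (4).

A finer count, not needed for Theorem 1, bounds the failure probability by \(17|\mathcal N|p^{k-1}\). So the failure term in (4) need only be multiplied by an absolute constant, and by \(1/p\) when \(S\) is even.

To see this, first let \(\sigma\) be a nontrivial shift, or a reflection with \(\Gamma=\Sigma\cap\sigma(\Sigma)\) empty. Then all \(S\) angles \(\psi_n\) are independent (for a shift, list them by increasing \(n\cdot m\)). Such a map contributes at most \(Sp^{S-1}\le\frac32p^{k-1}\). Any other reflection has \(m=\min\Gamma+\max\Gamma\) in lexicographic order. It is therefore determined by the numbers \(r,s\) of points of \(\Sigma\) before \(\min\Gamma\) and after \(\max\Gamma\). At least \(k+\lfloor(r+s)/2\rfloor\) of its orbits meet \(\Sigma\). These reflections contribute at most \(Sp^{k-1}\sum_{r,s\ge0}2^{-\lfloor(r+s)/2\rfloor}=14Sp^{k-1}\), for a total of at most \((3J+14S)p^{k-1}\).

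## 3. Difference map

Let \(P_o\) be the nearest-point projection onto \(\mathcal X\). It acts pixel by pixel and keeps zero pixels zero. A point \(y\in\mathcal X\) equals \(P_ox\) exactly when
\[
\operatorname{Re}\langle x-y,\;y'-y\rangle\le0\quad\text{for all }y'\in\mathcal X.\tag{5}
\]
Define the data projection \(P_m\) by
\[
\Phi\mathcal MP_mx=|\Phi\mathcal Mf|\,e^{i\angle\Phi\mathcal Mx},\qquad \angle0=0.
\]
For real \(\alpha_1,\alpha_2\) and \(\beta\ne0\), the Difference Map is
\[
\mathcal D=I+\beta\big[P_o\big((1+\alpha_2)P_m-\alpha_2I\big)-P_m\big((1+\alpha_1)I-\alpha_1P_o\big)\big].
\]
Thus \(f_*\) is a fixed point exactly when \(P_oh=P_mg\), where
\[
g=P_of_*+(1+\alpha_1)(f_*-P_of_*),\qquad h=P_mf_*+\alpha_2(P_mf_*-f_*).\tag{6}
\]
We call \(u=P_oh=P_mg\) the *projection* of the fixed point. It is the reconstruction that DM returns [4]. Any array in \(\mathcal X\) that fits the data, such as \(f\), is a fixed point and is its own projection.

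Finally, set
\[
\mathcal N_f=\{n\in\mathcal N: n_j\ge\min_{m\in\Sigma}m_j,\ j=1,2\}.
\]
This is all of \(\mathcal N\) when \(\Sigma\) touches both coordinate axes, as it does in [2, Theorem 2] and [5, Theorem 4].

**Theorem 1.** *Let \(f\in\mathcal X\) be rank-2, with \(a+b\le1\) and the mask as in Section 2. Let \(\alpha_1>-1\) and \(\alpha_2\ne0\). With probability at least (2), the following hold for every fixed point \(f_*\) of \(\mathcal D\).*

*(i) The projection of \(f_*\) is \(e^{i\theta}f\) for some real \(\theta\).*

*(ii) \(f_*=e^{i\theta}f\) if and only if \(f_*\) vanishes outside \(\mathcal N_f\).*

*(iii) If the sector is tight, meaning that \(f\) has a nonzero value on each edge, and if \(-f\notin\mathcal X\), then \(e^{i\theta}=1\).*

**Remark 3.** The range in [3] is \(\alpha_1\ge0\), \(\alpha_2\ne0\). The exception \(-f\in\mathcal X\) occurs only when the sector is a half-plane and all values of \(f\) lie on its boundary. It cannot be removed, since \(-f\) is then a fixed point, and the sector is tight if \(f\) takes values on both boundary rays.

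**Proof.** Work on the event of Proposition 1. The projection \(u=P_oh=P_mg\) lies in \(\mathcal X\) and fits the data, so \(u=e^{i\theta}f\). This is (i).

In (ii), necessity is clear. Suppose that \(f_*\) vanishes outside \(\mathcal N_f\). By (6), so does \(g\). Since \(P_mg=u\), the samples of \(GU^\sharp\) are nonnegative, and hence
\[
GU^\sharp=G^\sharp U.
\]
The prime \(U\) does not divide \(U^\sharp\). So \(G=RU\), and the same identity gives \(R=R^\sharp\). Lowest powers of \(z_j\) add under multiplication, so by the definition of \(\mathcal N_f\), \(R\) has no negative exponents. As \(R=R^\sharp\), it has no positive ones either. Thus \(g=\rho u\) for a constant \(\rho\), and the samples show that \(\rho\ge0\).

Since \(1+\alpha_1>0\), (5) and (6) give \(P_og=P_of_*\). But \(g\in\mathcal X\), so \(g=P_of_*\), and (6) forces \(f_*=g=\rho u\). Therefore \(P_mf_*=u\) and \(h-u=\alpha_2(1-\rho)u\). Applying (5) to \(u=P_oh\), with \(y'=0\) and \(y'=2u\), gives
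\[
\alpha_2(1-\rho)\|u\|^2=0.
\]
Hence \(\rho=1\) and \(f_*=u\).

For (iii), put \(\gamma=(a+b)\pi\le\pi\). Since \(e^{i\theta}f\in\mathcal X\), the two edge values force \(\theta\in[0,\gamma]\) and \(\theta\in[-\gamma,0]\) modulo \(2\pi\). So \(e^{i\theta}=\pm1\), and \(-1\) is excluded by hypothesis. \(\square\)

**Remark 4.** The plan of (ii), first \(g=\rho u\) and then \(\rho=1\), follows [3]. The identity \(R=R^\sharp\) is the core of magnitude retrieval in [1, 5]. That step needs a support condition on \(g\), which [3] does not check.

The following examples show that the support condition and the change in probability cannot be avoided.

**Example 1 (the printed theorem fails almost surely).** Take any rank-2 \(f\in\mathcal X\) and any parameters. Almost surely \(\Phi\mathcal Mf\) has no zero on \(\mathcal L\). The arrays \(v\) with \(\Phi\mathcal Mv=r\,\Phi\mathcal Mf\), for some \(r:\mathcal L\to\mathbb R\), then form a real space of dimension \(|\mathcal L|\). Those that vanish on \(\mathcal N\) form a subspace of dimension at least
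\[
(2N_1+1)(2N_2+1)-2(N_1+1)(N_2+1)=2N_1N_2-1\ge1.
\]
Choose \(v\ne0\) in this subspace, so small that \(1+r\) and \(1+(1+\alpha_1)r\) are positive. For \(f_*=f+v\) we have \(P_of_*=P_mf_*=f\). So \(g=f+(1+\alpha_1)v\) and \(h=f-\alpha_2v\), and \(P_mg=f=P_oh\). Thus \(f_*\) is a fixed point that is not a multiple of \(f\).

**Example 2 (\(\mathcal N_f\) cannot be replaced by \(\mathcal N\)).** Let \(a=b=0\), \((N_1,N_2)=(5,1)\), \(\alpha_1=0\) and \(\alpha_2=1\). Let \(f\) be the indicator of \(\{(2,0),(3,0),(2,1)\}\), and define \(v\) by \(V=\frac14(z_1^2+z_1^{-2})F\). The multiplier has samples in \([-\frac12,\frac12]\), so \(P_m(f+v)=f\).

The array \(v\) has six nonzero pixels, all in \(\mathcal N\setminus\Sigma\), with independent uniform phases. With probability \(2^{-6}\) all six have positive real part, and then \(P_o(f-v)=f\). In that event \(f+v\) is a second fixed point supported in \(\mathcal N\), although (2) and (4) both equal 1.

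**Example 3 (the bound (2) is attained).** Let \(f\in\mathcal X\) be a nonzero constant on \(\mathcal N\), and let \(0<p\le\frac12\). Then \(J=1\), and the only competitor is the twin, \(\sigma(n)=(N_1,N_2)-n\). Since \(\psi_n=\psi_{\sigma(n)}\), its phases are given by exactly \(k\) independent uniform angles. For \(p\le\frac12\), the \(k\) events in the arc estimate are almost surely disjoint.

So with probability exactly \(kp^{k-1}\), some rotation of the twin lies in \(\mathcal X\). It is a fixed point, equal to its projection, and almost surely not a multiple of \(f\). For even \(S\),
\[
kp^{k-1}=\frac{S}{2p}\,p^{S/2}>N_1N_2\,p^{S/2},
\]
which contradicts (4).

## 4. Conclusions

For a rank-2 object in a convex sector and a mask with independent pixels and uniform phases, all fixed points of DM with \(\alpha_1>-1\), \(\alpha_2\neq0\) return the object up to a global phase, with probability at least (2). Those supported in \(\mathcal N_f\) coincide with it up to that phase. The proof rests on two facts: the masked \(z\)-transform is prime, and independent uniform angles seldom share a short arc.

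Convergence of the iteration is not addressed here. By Example 1, a convergence theorem on the padded grid must concern the projections of the iterates, or allow a continuum of limits beyond the global phase.
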